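\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Proba}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\be}{\bar\epsilon}
\newcommand{\ts}{\theta^\star}

\title{Data Reuse in Robust High-Dimensional Linear Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust gradient methods for sparse learning are commonly analyzed with a fresh batch at each iteration, and run on the same data throughout. We show that the difference matters. Mirror Descent with the coordinatewise trimmed mean can fail when it reuses a clean sample. It can also fail with fresh batches, as soon as each of them contains one adversarial point. We then give a polynomial time algorithm which needs no splitting. For any convex Lipschitz loss whose risk grows pseudo-linearly, and under a mere second moment bound on each covariate, it estimates an $s$-sparse optimum from an $\eta$-corrupted sample at the rate $\sqrt{s(\eta+\log(ed/(s\delta))/n)}$ with probability $1-\delta$. We prove that this rate is minimax optimal.
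\end{abstract}

\section{Introduction}

A popular way to learn from heavy-tailed or corrupted data is to feed a first order method with a robust estimate of the gradient~\cite{prasad,holland,liu}. Merad and Ga\"iffas~\cite{MG} develop this approach in high dimension. For $s$-sparse problems, they combine multistage Mirror Descent or Dual Averaging with the coordinatewise trimmed mean. At a \emph{fixed} parameter, this estimator has an $\ell_\infty$ error of order $\sqrt{\eta+\log(d)/n}$, where $\eta$ is the fraction of outliers. This suggests a final $\ell_2$ error of order $\sqrt{s(\eta+\log(d)/n)}$.

However, the iterates depend on the data. The analysis in~\cite{MG} therefore spends a separate batch on each iteration. The authors consider this a likely artifact of their proof and leave it out of their implementation. The point affects the rate itself. Their Mirror Descent schedule has at least of order $s\log d$ iterations, so the bound actually proven is no better than $s\log(d)/\sqrt n$. For Dual Averaging it decreases no faster than $n^{-1/4}$. This leads us to ask: \emph{can a robust gradient estimator be trusted along a trajectory which it has itself produced, and if not, can the intended rate be reached in another way?}

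\subsection{Main contributions}

\begin{itemize}
\item We show that data splitting is not an artifact (Theorem~\ref{thm:fail}(a)). We build a smooth, Lipschitz and well conditioned problem without outliers. On it, one stage of Mirror Descent with the reused trimmed mean ends with an excess risk of order at least $1/\log^2 d$, where fresh batches would give $\sqrt{\log(d)/n}$.

\item We show that data splitting is not a cure either (Theorem~\ref{thm:fail}(b)). The same failure occurs with fresh batches containing a single outlier each, because an outlier can carry information about later batches.

\item We give a polynomial time algorithm which reaches the intended rate on one corrupted sample, for every convex Lipschitz loss, smooth or not (Theorem~\ref{thm:main}). It needs two moments per covariate, no model for the labels and no upper restricted eigenvalue. It also replaces $\log d$ by $\log(ed/s)$, an improvement left open in~\cite{MG}. The new ingredient is a convex program which removes suspicious features from the current iterate.

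\item We prove a lower bound which matches Theorem~\ref{thm:main} up to an absolute constant (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Related Works}

Data splitting is used in~\cite{prasad} under Huber's contamination model. There the outliers are independent of the other points, and the argument is sound. The alternative is a uniform bound obtained by covering~\cite{holland,yin}, which costs a factor depending on the dimension of the parameter set. For sparse regression with median-of-means gradients, the recent work~\cite{zhou} discusses the dependence problem and the inefficiency of equal splitting, and proposes a two-stage method. We know of no earlier example in which the dependence makes such a method fail.

Full batch gradient descent is known to overfit in general stochastic convex optimization~\cite{amir}, but those examples involve neither linear predictors nor robust estimators. Our example borrows from~\cite{LM} the use of rare large entries, which defeat basis pursuit. Trimming is meant to neutralize exactly these entries. We show that it does not, because they also enter the predictions.

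On the positive side, truncation of the covariates goes back at least to~\cite{fan} and is used for generalized linear models in~\cite{zhu}, with four moments and no outliers. The hard thresholding methods of~\cite{liu} treat heavy tails and corruption separately. The estimator of~\cite{sasai} treats both and depends better on $\eta$ than ours, but it needs a linear model, higher moments and $n\gtrsim s^2$. Median-of-means estimators for convex Lipschitz losses are studied in~\cite{chinot}, without a polynomial time guarantee. Our use of restarts and sparsification follows~\cite{juditsky,MG}. Table~\ref{tab} compares the algorithmic results.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|lll}
Method & Proven $\ell_2$ error & Data & Loss\\\hline
This paper & $\sqrt{s\eta}+\sqrt{s\log(ed/s)/n}$ & $L_2$ covariates & Lipschitz\\
\cite{MG}, $T$ iterations & $\sqrt{s\eta}+\sqrt{sT\log(dT)/n}$ & $L_4$ covariates, fresh batches & smooth or Lipschitz\\
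\cite{liu} & $\sqrt{s\log(d)/n}$ & $L_4$ covariates, no outliers & square, logistic\\
\cite{sasai} & $\sqrt\eta+\sqrt{s\log(d)/n}$ & $L_8$ covariates, $n\gtrsim s^2\log d$ & Huber
\end{tabular}
\caption{Polynomial time methods for heavy-tailed sparse learning, at constant confidence.}\label{tab}
\end{table}

\subsection{Agenda}

Section~\ref{sec:setting} states the assumptions. Section~\ref{sec:fail} presents the two failures. Section~\ref{sec:algo} gives the new algorithm and its optimality, and Section~\ref{sec:app} applies it to classification. The three theorems are proven in the Appendix.

\section{Setting, Notation and Assumptions}\label{sec:setting}

Let $(X,Y)$ have distribution $P$, with $X\in\R^d$. We wish to minimize
\[
\cL(\theta)=\E\big[\ell(\langle\theta,X\rangle,Y)-\ell(0,Y)\big].
\]
We write $x^j$ for the $j$-th coordinate of $x$, $x^S$ for its restriction to a set $S$, and $\one_S$ for the indicator vector of $S$. The map $\mathrm{sparse}_s$ keeps $s$ largest coordinates in absolute value and sets the others to zero.

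\begin{assumption}\label{asm:data}
The sample $(X_i,Y_i)_{i\le n}$ agrees with an i.i.d.\ sample $(X_i^\circ,Y_i^\circ)_{i\le n}$ from $P$ outside a set $\cO$ with $|\cO|\le\eta n$. The set $\cO$ and the outliers may depend on the whole i.i.d.\ sample.
\end{assumption}

\begin{assumption}\label{asm:loss}
The function $\ell(\cdot,y)$ is convex and $1$-Lipschitz for every $y$, and $\E(X^j)^2\le\sigma^2$ for every $j$.
\end{assumption}

This covers the logistic, hinge, Huber, absolute and quantile losses. The last assumption contains the pseudo-linear growth condition introduced in~\cite{MG}.

\begin{assumption}\label{asm:growth}
There are an $s$-sparse $\ts$ with $\|\ts\|_2\le R$ and constants $\kappa,\lambda>0$ such that
\[
\cL(\theta)-\cL(\ts)\ge\frac{\kappa\|\theta-\ts\|_2^2}{\lambda+\|\theta-\ts\|_2}\qquad\text{for all }\theta\in\R^d .
\]
\end{assumption}

\section{Mirror Descent with the Trimmed Mean}\label{sec:fail}

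We first recall the method of~\cite{MG}. Let $n$ be even. Given reals $a_1,\dots,a_n$, let $a_-$ and $a_+$ be the order statistics of ranks $\lfloor\alpha n/2\rfloor$ and $\lfloor(1-\alpha)n/2\rfloor$ in the first half. The trimmed mean is the average of the second half after projection onto $[a_-,a_+]$. The estimator $\widehat g(\theta)$ applies it to each coordinate of the sample gradients $\ell'(\langle\theta,X_i\rangle,Y_i)X_i$. One stage of Mirror Descent on the unit $\ell_1$ ball starts from $\theta_0=0$ and iterates
\begin{equation}\label{eq:md}
\theta_{t+1}=\operatorname*{argmin}_{\|\theta\|_1\le1}\ \langle\beta\widehat g(\theta_t)-\nabla\omega(\theta_t),\theta\rangle+\omega(\theta),
\end{equation}
where $\omega(\theta)=\frac12C_\omega\|\theta\|_p^2$, $p=1+1/\log d$ and $C_\omega=e\log(d)\,d^{(p-1)(2-p)/p}$.

Suppose that $\sigma$ is of constant order, that $\alpha$ is a suitable multiple of $\log(d)/n$, and that each step uses a fresh clean batch of size $n$. The gradient errors are then $O(\sqrt{\log(d)/n})$, and the stage length prescribed in~\cite{MG} satisfies $\beta T\asymp\sqrt{n\log d}$. For an $L$-smooth objective and $\beta\le1/L$, Proposition~1 of~\cite{MG} shows that the average $\widehat\theta_T=\frac1T\sum_{t=1}^T\theta_t$ satisfies
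\begin{equation}\label{eq:expected}
\cL(\widehat\theta_T)-\cL(\ts)=O\big(\sqrt{\log(d)/n}\big).
\end{equation}

We use the one-sided Huber loss $\ell(a,y)=h(y-a)$, where $h(0)=0$ and $h'(r)=\min(1,r_+)$. It is convex, $1$-Lipschitz and $1$-smooth.

\begin{theorem}\label{thm:fail}
Fix $C_0\ge1$ and let $n\to\infty$, with
\[
\log^3n\le\log d\le n^{1/10},\qquad 1\le\frac{\alpha n}{\log d}\le100,\qquad \frac1{C_0}\le\frac{\beta T}{\sqrt{n\log d}}\le C_0,
\]
$\beta\le1$ and $T\le n^2$. There is a finitely supported $P$ satisfying Assumptions~\ref{asm:loss} and~\ref{asm:growth} with $s=1$, $\sigma^2=6$, $\kappa=1/256$ and $\lambda=R=1$, for which the following holds. Run~\eqref{eq:md} in either of these two ways:
\begin{itemize}
\item[(a)] every step uses the same i.i.d.\ sample of size $n$;
\item[(b)] every step uses a new i.i.d.\ batch of size $n$, whose last point has been suitably replaced by an adversary who sees all the batches.
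\end{itemize}
Then, with probability tending to one, $\theta=\widehat\theta_T$ and every $\theta=\theta_t$ with $T/2\le t\le T$ satisfy
\[
\|\theta-\ts\|_2\ge\frac c{\log d}\qquad\text{and}\qquad\cL(\theta)-\cL(\ts)\ge\frac c{\log^2d},
\]
where $c>0$ depends only on $C_0$.
\end{theorem}

Theorem~\ref{thm:fail} is proven in Appendix~\ref{proof:fail}. The objective has smoothness constant $L\le6$ and grows quadratically on the ball, so the example meets the assumptions of~\cite{MG}. For $\log d\asymp\log^3n$, the polynomial rate~\eqref{eq:expected} is replaced by a logarithmic one. The error lies in the largest coordinate of the iterate, so the sparsification which ends a stage does not remove it.

The mechanism is as follows. Many samples own a few features on which they alone are very large. Trimming caps the effect of such an entry on the gradient, but a small bonus remains. The mirror map raises coordinates to the power $\log d$, which turns this bonus into a preference for these features. A tiny weight on them then fits their owners perfectly. The gradients of these samples become exactly zero, so nothing is left to trim, and the other samples pull the iterate away. In case~(b), the outlier hands out the bonus in advance.

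Theorem~\ref{thm:fail} concerns one stage with the ordinary proximal step, which is the step implemented in~\cite{MG}. We do not analyze their corrected step, nor a full schedule of restarts. Case~(b) does show that splitting fails to make an iterate independent of later batches under Assumption~\ref{asm:data}.

\section{The Lipschitz Case without Data Splitting}\label{sec:algo}

The example suggests clipping the covariates inside the predictions. For a confidence level $\delta\in(0,1)$, set
\[
m=\eta n+\log(ed/s)+\log(3/\delta),\qquad \be=\sigma\sqrt{m/n},\qquad M=\sigma\sqrt{n/m}.
\]
Let $\bar x$ be the projection of $x$ onto $[-M,M]^d$. Define the \emph{overflows} $H_i^j=|X_i^j-\bar X_i^j|$.

Replacing $X_i$ by $\bar X_i$ everywhere creates a bias which grows with $\ts$. We therefore clip only in the increment from the current center, and restart. But the center is itself data dependent and is evaluated on the raw covariates, so it can still exploit their large entries. We cannot discard all features with large overflows, since one outlier can overflow in every feature. Nor can we discard all such samples, since every inlier can overflow in some feature. The purge below selects features and samples jointly.

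\paragraph{Algorithm: Purged Multistage Minimization (PMM)}
\begin{itemize}
\item \textit{Initialization}: $\theta^{(0)}=0$ and $B=\{w:\|w\|_2\le1,\ \|w\|_1\le\sqrt{2s}\}$.
\item For $k=0,\dots,K-1$, let $\rho=2^{-k}R$, $\theta=\theta^{(k)}$ and $S=\mathrm{supp}(\theta)$.
\begin{itemize}
\item \textit{Purge.} Minimize, up to an error $\sqrt s\,\be$, the convex function
\[
\Phi(u,v)=\Big(\sum_{j\in S}\Big(\frac1n\sum_{i=1}^nH_i^j\,(1-u^j-v^i)_+\Big)^2\Big)^{1/2}
\]
over $u\in[0,1]^S$ and $v\in[0,1]^n$ with $\sum_ju^j(\theta^j)^2\le\rho^2$ and $\sum_iv^i\le4m$. Obtain $\theta'$ from $\theta$ by setting to zero the coordinates with $u^j>1/3$.
\item \textit{Fit.} Let $\widehat w$ minimize over $3\rho B$, up to an error $\rho\sqrt s\,\be$, the convex function
\[
w\mapsto\frac1n\sum_{i=1}^n\ell\big(\langle\theta',X_i\rangle+\langle w,\bar X_i\rangle,Y_i\big).
\]
\item \textit{Sparsify.} Set $\theta^{(k+1)}=\mathrm{sparse}_s(\theta'+\widehat w)$.
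\end{itemize}
\item \textit{Output}: $\theta^{(K)}$.
\end{itemize}

The purge is a second order cone program on at most $s$ features. The fit minimizes a function which is $M$-Lipschitz for $\|\cdot\|_1$, and polynomially many projected subgradient steps suffice for it. The algorithm uses neither $\kappa$ nor $\lambda$, and $s,\sigma,\eta,R$ may be upper bounds.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds. Under Assumptions~\ref{asm:data}--\ref{asm:growth}, if $\sqrt s\,\be\le c\kappa$, then with probability at least $1-\delta$, for all $K\ge0$,
\[
\|\theta^{(K)}-\ts\|_2\le2^{-K}R+C\,\frac{\lambda\sigma}\kappa\sqrt{s\Big(\eta+\frac{\log(ed/s)+\log(3/\delta)}n\Big)}.
\]
\end{theorem}

Theorem~\ref{thm:main} is proven in Appendix~\ref{proof:main}. The statistical term involves the full sample size and depends on neither $K$ nor $R$. The condition $\sqrt s\,\be\le c\kappa$ is the analog of the one required for Dual Averaging in~\cite[Theorem 2]{MG}. For fixed $\sigma/\kappa$ and $\delta$, it asks for $n\gtrsim s\log(ed/s)$ and $\eta\lesssim1/s$. In particular, PMM solves the problem of Theorem~\ref{thm:fail} with error $O(\sqrt{\log(d)/n})$.

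The statistical term cannot be improved, whatever the computational cost.

\begin{theorem}\label{thm:lower}
Let $\ell(a,y)=|a-y|$, $\delta\le1/8$, $R\ge\lambda$ and $\sqrt s\,\be\le\kappa\le\sigma/100$. For every estimator $\widehat\theta$, there are a distribution and an adversary satisfying Assumptions~\ref{asm:data}--\ref{asm:growth} such that
\[
\Proba\big(\|\widehat\theta-\ts\|_2\ge c\lambda\sqrt s\,\be/\kappa\big)>\delta,
\]
where $c>0$ is an absolute constant.
\end{theorem}

The proof is given in Appendix~\ref{proof:lower}. Thus the factor $s$ in front of $\eta$ and $\log(3/\delta)$ is unavoidable when only coordinatewise moments are bounded.

\paragraph{Remark} The square loss is not Lipschitz, but its gradient is affine in $\theta$. Interpolating the trimmed means computed at the $2d$ vertices of an $\ell_1$ ball therefore gives, by a union bound, a gradient estimator valid on the whole ball. This shortcut is not available for the losses considered here.

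\section{Application to Classification}\label{sec:app}

Let $\ell(a,y)=\log(1+e^{-ay})$ with $y\in\{\pm1\}$. We do not assume that the labels follow a logistic model.

\begin{corollary}
Grant Assumptions~\ref{asm:data} and~\ref{asm:loss}, and suppose that $\cL$ has an $s$-sparse minimizer $\ts$ with $\|\ts\|_2\le R$. Suppose also that $\Proba(|\langle\ts,X\rangle|>b)\le\pi$ and that $\Proba(|\langle w,X\rangle|\ge1)\ge2\pi$ for every Euclidean unit vector $w$. Then Theorem~\ref{thm:main} applies with $\lambda=1$ and $\kappa=\pi e^{-b-1}/8$.
\end{corollary}

\begin{proof}
Since $\nabla\cL(\ts)=0$, the excess risk at $\ts+rw$ is the expected Bregman divergence of $\ell$. With probability at least $\pi$, both $|\langle\ts,X\rangle|\le b$ and $|\langle w,X\rangle|\ge1$ hold. As $\ell''\ge e^{-b-1}/4$ on $[-b-1,b+1]$, the divergence is then at least $e^{-b-1}h(r)/4$. Finally, $h(r)\ge r^2/(2+2r)$ for $r\ge0$.
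\end{proof}

\section{Conclusion}

A deviation bound at each fixed parameter does not justify a robust gradient method in high dimension. This remains so with fresh batches when the outliers are adversarial. For Lipschitz losses, clipping the increments and purging the center give the minimax rate from a single sample. We leave open the behavior of the corrected proximal step of~\cite{MG}, and the design of a purge for low-rank matrices.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:fail}}\label{proof:fail}

Throughout this proof, $n$ is large enough, and $c>0$ depends only on $C_0$ and may change from line to line. The notation is local to the proof. Put
\[
q=\log d,\quad N=n^{10},\quad A=D=n^5,\quad M=\alpha^{-1/2},\quad \zeta=\tfrac12n^{-2},\quad \vartheta=n^{-1/4}.
\]

\subsubsection{The distribution}

Number the coordinates from $0$ to $d-1$. Among those other than $0$, choose $N$ disjoint \emph{blocks} of size $D$, and call the remaining ones \emph{idle}. Independently, let $\varsigma$ be a uniform sign, $J$ a uniform block, and $V$ a vector with $V^0=0$ and independent uniform signs elsewhere. A sample from $P$ has one of six types.
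\begin{center}
\begin{tabular}{c|lll}
Type & Probability & $X$ & $Y$\\\hline
1 & $1/10$ & $\varsigma e_0$ & $\varsigma\vartheta$\\
2 & $3/10$ & $e_0$ & $2$\\
3 & $3/10$ & $-e_0+\varsigma A\one_J$ & $2$\\
4 & $4\alpha$ & $\varsigma M\one_{\text{all blocks}}$ & $M+1$\\
5 & $n^{-4}$ & $n^2V$ & $0$\\
6 & the rest, at least $1/4$ & $V$ & $-\zeta$
\end{tabular}
\end{center}
We have $\E(X^j)^2\le0.3+4+1+0.3\le6$ for all $j$.

Let $\ts=\vartheta e_0$. The expected loss of types 2, 3 and 4 together is convex and has zero gradient at $\ts$. The losses of types 1, 5 and 6 vanish at $\ts$. Writing $\xi=|\langle\theta,V\rangle|$ and using the symmetry of $V$, we get
\[
\cL(\theta)-\cL(\ts)\ge\tfrac1{20}h(|\theta^0-\vartheta|)+\tfrac12\E\big[n^{-4}h(n^2\xi)+\tfrac14h(\xi-\zeta)\big].
\]
If $\xi\le n^{-2}$, then $n^{-4}h(n^2\xi)=h(\xi)$. Otherwise $h(\xi-\zeta)\ge h(\xi/2)\ge h(\xi)/4$. By Jensen's inequality, the last term is therefore at least $h(\E\xi)/32$. Khintchine's inequality gives $(\E\xi)^2\ge\frac12\sum_{j\ge1}(\theta^j)^2$. With $r=\|\theta-\ts\|_2$, one of $|\theta^0-\vartheta|$ and $\E\xi$ is thus at least $r/2$, and
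\begin{equation}\label{eq:growth}
\cL(\theta)-\cL(\ts)\ge\frac{h(r/2)}{32}\ge\frac{r^2}{256(1+r)}.
\end{equation}

\subsubsection{The sample and the adversary}

There is one batch in case (a) and there are at most $n^2$ in case (b). In case (b), we disregard the points which get replaced. By the Hoeffding and Chernoff inequalities and a union bound, the following statements hold together with probability $1-o(1)$.
\begin{itemize}
\item In each half batch, the frequency of each pair (type, $\varsigma$) with type at most 3 is within $n^{-1/3}$ of its probability.
\item Each half batch has between $\alpha n/2+2$ and $2\alpha n$ samples of type 4 of each sign.
\item No sample has type 5, and all samples of type 3 have different blocks.
\item Every sample of type 6 satisfies $|\langle V,\one_J\rangle|\le D\zeta$ for all blocks $J$.
\end{itemize}
Let $U_t$ be the sum of the signs of the type 4 samples in the second half of the batch used at step $t$. It is centered with variance at most $200q$, and $|U_t|\le200q$ on the above event.

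In case (a), $U_t=U$ does not depend on $t$. We have $\Proba(U=0)\to0$ because $\alpha n\to\infty$. By Chebyshev's inequality and $q\ge\log^3n$, we may then assume
\begin{equation}\label{eq:Ua}
1\le U\le q/(80\log n),
\end{equation}
the case $U<0$ being identical after exchanging the signs. In case (b), Kolmogorov's inequality and $q=o(T)$ allow us to assume
\begin{equation}\label{eq:Ub}
\max_{t\le T}\Big|\sum_{r<t}U_r\Big|\le T/100.
\end{equation}

Call a sample \emph{marked} if it has type 3, has sign $+$ and lies in the second half of its batch. Call its block marked as well. In case (b), every outlier is the point $X=M\sum_{J\text{ marked}}\one_J$, $Y=M+1$.

\subsubsection{The estimated gradient}

Let $\Theta_0$ be the set of $\theta$ with $\|\theta\|_1\le1$ and $\theta^0\ge0$ which are constant on each block and zero on the idle coordinates. Fix a batch and $\theta\in\Theta_0$. Write $f=-\widehat g(\theta)$ and $\mu=2M/n$, so that $1/5\le\mu\sqrt{nq}\le2$.

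The gradient of a sample is $-aX$, where $a=h'(Y-\langle\theta,X\rangle)\in[0,1]$ is its \emph{activity}. Types 2 and 4 and the outlier have activity $1$. Type 6 has activity $0$, since $|\langle\theta,V\rangle|\le\zeta$. Hence $f$ vanishes on the idle coordinates.

Consider a coordinate $j$ in a block $J$. In the first half, all the gradient values but at most one belong to $\{0,\pm M\}$. Each of $\pm M$ occurs at least $\alpha n/2+2$ times. So $a_\pm=\pm M$, and
\begin{equation}\label{eq:block}
f^j=\mu U_t+\varsigma\mu\min(1,Aa/M)+\mu\,\one\{\text{case (b) and $J$ marked}\}.
\end{equation}
Here $\varsigma$ and $a$ belong to the type 3 sample with block $J$ in the second half of the batch. The middle term is absent if there is no such sample.

For coordinate $0$, clearly $|f^0|\le1$. Let $\bar a$ be the largest activity of a marked sample in the batch. We claim that
\begin{align}
&f^0\ge-\theta^0/10,\label{eq:F1}\\
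&f^0\ge1/12-\bar a/6,\label{eq:F2}\\
&f^0\le0\quad\text{if }\theta^0\ge1/40\text{ and }\textstyle\sum_{j\ge1}|\theta^j|\le1/A.\label{eq:F3}
\end{align}
Indeed, type 2 forces $a_-=-1$, so trimming can only lower a gradient value. Thus $f^0$ is at least the average of $aX^0$ over the second half.

Types 2 and 3 together contribute at least $-4n^{-1/3}$ to this average. Type 1 contributes at least $\vartheta/50$ if $\theta^0\le\vartheta/2$, and at least $-\theta^0/19$ in any case. As $n^{-1/3}=o(\vartheta)$, this proves~\eqref{eq:F1}. Counting the marked samples separately bounds the average below by $0.3-0.15-0.15\bar a-0.05-o(1)$, which proves~\eqref{eq:F2}. Under the conditions of~\eqref{eq:F3}, all type 3 samples have activity $1$. Then $a_+=1$, nothing is trimmed, and $f^0\le4n^{-1/3}-(1/40-\vartheta)/21<0$.

\subsubsection{The constraint is never active}

Let $b=\beta/C_\omega$ and $z_t=\nabla\omega(\theta_t)/C_\omega$. Since $eq\le C_\omega\le e^2q$, we have
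\begin{equation}\label{eq:scale}
b\le1/q\qquad\text{and}\qquad c/q\le b\mu T\le C_0/q.
\end{equation}
The exponent conjugate to $p$ is $q+1$, so that
\begin{equation}\label{eq:link}
\theta_t^j=\mathrm{sign}(z_t^j)\frac{|z_t^j|^q}{\|z_t\|_{q+1}^{q-1}}\qquad\text{and}\qquad\|\theta_t\|_1\le e^2\|z_t\|_\infty .
\end{equation}
Write $x_t=z_t^0$ and $Z_t=\max_{j\ge1}|z_t^j|$. By~\eqref{eq:link}, $|\theta_t^0|\le|x_t|$, and for $x_t>0$,
\begin{equation}\label{eq:dom}
\sum_{j\ge1}|z_t^j|^{q+1}\le x_t^{q+1}\quad\Longrightarrow\quad\theta_t^0\ge x_t/2.
\end{equation}
The premise holds in particular when $x_t\ge e^3Z_t$.

We show by induction that $\theta_t\in\Theta_0$, that $0\le x_t\le1/20+b$, and that $z_{t+1}=z_t+bf_t$ with $f_t=-\widehat g(\theta_t)$. Consider the unconstrained update $z=z_t+bf_t$. By~\eqref{eq:block}, it is constant on blocks. By~\eqref{eq:Ua}, \eqref{eq:Ub} and~\eqref{eq:scale}, its block coordinates are at most $b\mu(U+1)T=o(1)$ in absolute value in case (a), and at most $2b\mu T=o(1)$ in case (b). By~\eqref{eq:F1},
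\begin{equation}\label{eq:slow}
z^0\ge(1-b/10)x_t\ge0.
\end{equation}
If $x_t\le1/20$, then $z^0\le1/20+b$. Otherwise $x_t\ge e^3Z_t$, so $\theta_t^0\ge1/40$ and $\sum_{j\ge1}|\theta_t^j|\le de^{-3q}\le1/A$. Then~\eqref{eq:F3} gives $z^0\le x_t$. In both cases $\|z\|_\infty\le1/10<e^{-2}$. The unconstrained minimizer in~\eqref{eq:md} thus lies in the ball and equals $\theta_{t+1}$, which completes the induction.

\subsubsection{The marked blocks dominate the others}

In case (a), all marked samples have the same activity $\bar a_t$ and all marked coordinates of $z_t$ have the same value, by~\eqref{eq:block} and induction. Call this value $y_t$. In case (b), put $y_t=b\mu(t+\sum_{r<t}U_r)$. Each block then receives the middle term of~\eqref{eq:block} at most once, so the marked coordinates lie in $[y_t,y_t+b\mu]$.

In both cases, $|y_{t+1}-y_t|\le201b\mu q\le b/100$ for all $t$. For $t\ge T/4$, we also have
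\begin{equation}\label{eq:y}
y_t\ge b\mu t/2\ge c/q\qquad\text{and}\qquad y_t\ge\big(1-\tfrac1{2q}\big)y_{t+1},
\end{equation}
the latter because $q^2=o(T)$. We claim that for $t\ge T/4$,
\begin{equation}\label{eq:dich}
x_t\ge e^3Z_t\qquad\text{or}\qquad\sum_{j\ge1}|z_t^j|^{q+1}\le4n^3D\,y_t^{q+1}.
\end{equation}

\emph{Case (a).} If $\sum_{r<t}\bar a_r\le t/4$, then~\eqref{eq:F2} gives $x_t\ge bt/24$, whereas $Z_t\le b\mu(U+1)t=o(bt)$. Otherwise, \eqref{eq:block} and $A\ge M$ give $y_t\ge b\mu(U+1/4)t$. The unmarked block coordinates lie in $[0,b\mu Ut]$, and by~\eqref{eq:Ua},
\[
\big(1+\tfrac1{4U}\big)^{q+1}\ge e^{q/(8U)}\ge N.
\]
So the unmarked blocks contribute at most $Dy_t^{q+1}$ to the sum in total. The marked ones contribute at most $nDy_t^{q+1}$.

\emph{Case (b).} By~\eqref{eq:Ub}, unmarked coordinates are at most $b\mu(t/25+1)\le y_t/e$ in absolute value. They contribute at most $y_t^{q+1}$ in total. There are at most $n^3D$ marked coordinates, and each contributes at most $(1+2/t)^{q+1}y_t^{q+1}\le2y_t^{q+1}$. This proves~\eqref{eq:dich}.

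\subsubsection{The iterate is driven away}

Let $\Lambda=(n^4D)^{1/q}\le2$ and $\Lambda'=(1-1/q)\Lambda$. Note that $\Lambda'^{\,q+1}\ge n^4D/4\ge4n^3D$. Let $T/4\le t<T$.

Suppose first that $x_t\le\Lambda y_t$. Since $y_t\le Z_t$, the second alternative in~\eqref{eq:dich} holds, and $\|z_t\|_{q+1}^{q+1}\le3n^4Dy_t^{q+1}$. By~\eqref{eq:link} and~\eqref{eq:y}, every marked block $J$ satisfies
\[
A\langle\one_J,\theta_t\rangle\ge ADy_t\Big(\frac{y_t}{\|z_t\|_{q+1}}\Big)^{q+1}\ge\frac{ny_t}3\ge3.
\]
So every marked sample has activity $h'(2+\theta_t^0-A\langle\one_J,\theta_t\rangle)=0$. By~\eqref{eq:F2}, the quantity $x_t-\Lambda'y_t$ increases by at least $b/12-b/50\ge b/16$ at this step.

Suppose now that $x_t>\Lambda y_t$. Then~\eqref{eq:scale}, \eqref{eq:slow} and~\eqref{eq:y} give $x_{t+1}\ge\Lambda'y_{t+1}$.

Hence $x_t-\Lambda'y_t$ gains at least $b/16$ per step while it is negative, and stays nonnegative afterwards. At $t_1=\lceil T/4\rceil$ it is at least $-bt_1/50$. It follows that $x_t\ge\Lambda'y_t$ for $T/2\le t\le T$. For these $t$, either alternative in~\eqref{eq:dich} implies the premise of~\eqref{eq:dom}. So $\theta_t^0$ is the largest coordinate of $\theta_t$, and
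\[
\theta_t^0\ge x_t/2\ge y_t/2\ge c/q.
\]
All the other iterates have $\theta_t^0\ge0$, so $\widehat\theta_T^{\,0}\ge c/q$ as well. Since $\vartheta=o(1/q)$, the theorem follows from~\eqref{eq:growth}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}

By rescaling $X$ and $\theta$, we may assume $\sigma=1$. Then $\be=1/M=Mm/n$, and $m\ge1$. Let $S^\star$ be the support of $\ts$, and let $H_i^\circ$ be the overflows of $X_i^\circ$.

We use Bousquet's inequality~\cite{bousquet} in the following form. Let $Z$ be the supremum, over a separable class, of the empirical means of centered functions which are bounded by $b$ and have variance at most $v$. Then, with probability at least $1-e^{-m}$,
\begin{equation}\label{eq:bousquet}
Z\le2\E Z+\sqrt{2vm/n}+4bm/(3n).
\end{equation}

The first lemma says that the true support passes the purge.

\begin{lemma}\label{lem:support}
With probability at least $1-2e^{-m}$, there is a set $\cO^\star\supset\cO$ with $|\cO^\star|\le4m$ and
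\[
\Big\|\frac1n\sum_{i\notin\cO^\star}H_i^{S^\star}\Big\|_2\le7\sqrt s\,\be .
\]
\end{lemma}

\begin{proof}
Let $I=\{i:\|(X_i^\circ)^{S^\star}\|_2>\sqrt sM\}$. Each index belongs to $I$ with probability at most $m/n$. By Chernoff's bound, $|I|\le3m$ with probability at least $1-e^{-m}$.

The i.i.d.\ vectors $V_i=(H_i^\circ)^{S^\star}\one\{i\notin I\}$ satisfy $\|V_i\|_2\le\sqrt sM$ and $\E\|V_i\|_2^2\le s$. Since $(|x|-M)_+\le x^2/(4M)$, we also have $\|\E V_i\|_2\le\sqrt s\,\be/4$. Apply~\eqref{eq:bousquet} to the linear forms of norm one. With probability at least $1-e^{-m}$,
\[
\Big\|\frac1n\sum_iV_i\Big\|_2\le\Big(\frac14+2+\sqrt2+\frac83\Big)\sqrt s\,\be\le7\sqrt s\,\be.
\]
The $V_i$ have nonnegative coordinates, so deleting terms can only reduce this norm. Take $\cO^\star=I\cup\cO$.
\end{proof}

The second lemma concerns the clean sample, centered at the true parameter. Define the convex function $F(\Delta)=\frac1n\sum_iF_i(\Delta)$, where
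\[
F_i(\Delta)=\ell\big(\langle\ts,X_i^\circ\rangle+\langle\Delta,\bar X_i^\circ\rangle,Y_i^\circ\big)-\ell\big(\langle\ts,X_i^\circ\rangle,Y_i^\circ\big).
\]

\begin{lemma}\label{lem:curv}
Let $\rho_\star=C_1\lambda\sqrt s\,\be/\kappa$ and assume $\sqrt s\,\be\le\kappa/C_1$, where $C_1$ is a large absolute constant. With probability at least $1-e^{-m}$, for all $\rho\ge\rho_\star$,
\[
\Delta\in6\rho B\ \text{ and }\ \|\Delta\|_2\ge\rho/4\quad\Longrightarrow\quad F(\Delta)>500\rho\sqrt s\,\be .
\]
\end{lemma}

\begin{proof}
As $F$ is convex and $F(0)=0$, we have $F(\Delta)\ge(\rho/\rho_\star)F(\rho_\star\Delta/\rho)$. So it suffices to treat $\rho=\rho_\star$.

Let $\xi=\frac1n\sum_i\varsigma_i\bar X_i^\circ$, where the $\varsigma_i$ are independent uniform signs. Since $|\be\bar X^j|\le1$ and $\cosh x\le1+x^2$ on $[-1,1]$, we have $\E e^{\pm n\be\xi^j}\le(1+\be^2)^n\le e^m$. Using $x_+^2\le e^x$, we get
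\[
\sum_j\E(|\xi^j|-2\be)_+^2\le\frac{2de^{-m}}{(n\be)^2}\le\frac{2s}{nm}\le2s\be^2 .
\]
For $w\in B$, we have $\langle w,\xi\rangle\le2\be\sqrt{2s}+(\sum_j(|\xi^j|-2\be)_+^2)^{1/2}$. Hence $\E\sup_{w\in B}\langle w,\xi\rangle\le5\sqrt s\,\be$. Symmetrization and the contraction principle~\cite{LT} now give
\[
\E\sup_{\Delta\in6\rho B}\big(\E F(\Delta)-F(\Delta)\big)\le60\rho\sqrt s\,\be .
\]
Moreover, $|F_i(\Delta)|\le M\|\Delta\|_1$ and $\E F_i(\Delta)^2\le\|\Delta\|_1^2$. The mean $\E F(\Delta)$ differs from $\cL(\ts+\Delta)-\cL(\ts)$ by at most $\E|\langle\Delta,X-\bar X\rangle|\le\be\|\Delta\|_1/4$. By~\eqref{eq:bousquet}, with probability at least $1-e^{-m}$,
\[
F(\Delta)\ge\cL(\ts+\Delta)-\cL(\ts)-160\rho\sqrt s\,\be\qquad\text{for all }\Delta\in6\rho B.
\]
If $\|\Delta\|_2\ge\rho/4$, Assumption~\ref{asm:growth} bounds the excess risk below by
\[
\min\Big(\frac{\kappa\rho^2}{32\lambda},\frac{\kappa\rho}8\Big)\ge\frac{C_1}{32}\rho\sqrt s\,\be.
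\]
It remains to take $C_1>32\cdot660$.
\end{proof}

Both lemmas hold with probability at least $1-3e^{-m}\ge1-\delta$. The rest of the proof is deterministic. Consider a stage with $\rho\ge\rho_\star$ and $\|\theta-\ts\|_2\le\rho$. We show that its output is within $\rho/2$ of $\ts$.

\paragraph{Purge.} The pair $u=\one_{S\setminus S^\star}$, $v=\one_{\cO^\star}$ is feasible, because $\sum_{j\notin S^\star}(\theta^j)^2\le\rho^2$. Its value is at most $7\sqrt s\,\be$ by Lemma~\ref{lem:support}. The computed pair $(u,v)$ thus has value at most $8\sqrt s\,\be$. We round it by thresholding, as for the linear relaxation of vertex cover. Put
\[
S'=\{j\in S:u^j\le1/3\}\qquad\text{and}\qquad\cO'=\{i:v^i>1/3\}.
\]
Then $|\cO'|\le12m$ and $\|\theta'-\theta\|_2^2\le3\rho^2$. Also $1-u^j-v^i\ge1/3$ whenever $j\in S'$ and $i\notin\cO'$. Let $G$ be the complement of $\cO'\cup\cO^\star$. It consists of inliers, misses at most $16m$ indices, and satisfies
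\begin{equation}\label{eq:overflow}
\Big\|\frac1n\sum_{i\in G}H_i^{S'\cup S^\star}\Big\|_2\le(24+7)\sqrt s\,\be .
\end{equation}

\paragraph{Fit.} The vector $w^\star=\ts-\theta'$ is supported on $S'\cup S^\star$ and has Euclidean norm at most $3\rho$. So $w^\star\in3\rho B$ and $\Delta=\widehat w-w^\star\in6\rho B$. Let
\[
\Gamma_i=\ell\big(\langle\theta',X_i\rangle+\langle\widehat w,\bar X_i\rangle,Y_i\big)-\ell\big(\langle\theta',X_i\rangle+\langle w^\star,\bar X_i\rangle,Y_i\big).
\]
By the choice of $\widehat w$, we have $\frac1n\sum_i\Gamma_i\le\rho\sqrt s\,\be$. With $r_i=\langle w^\star,X_i-\bar X_i\rangle$, every $w$ satisfies
\[
\langle\theta',X_i\rangle+\langle w,\bar X_i\rangle=\langle\ts,X_i\rangle+\langle w-w^\star,\bar X_i\rangle-r_i .
\]
Hence $|\Gamma_i-F_i(\Delta)|\le2|r_i|$ for $i\in G$. By~\eqref{eq:overflow} and the Cauchy--Schwarz inequality,
\[
\frac1n\sum_{i\in G}|r_i|\le\sum_j|(w^\star)^j|\,\frac1n\sum_{i\in G}H_i^j\le93\rho\sqrt s\,\be .
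\]
For $i\notin G$, both $|\Gamma_i|$ and $|F_i(\Delta)|$ are at most $M\|\Delta\|_1\le6M\rho\sqrt{2s}$. Altogether,
\[
F(\Delta)\le\big(1+186+192\sqrt2\big)\rho\sqrt s\,\be\le500\rho\sqrt s\,\be .
\]
Lemma~\ref{lem:curv} therefore gives $\|\Delta\|_2<\rho/4$.

\paragraph{Sparsify.} For any $x$ and any $s$-sparse $y$, the triangle inequality gives
\begin{equation}\label{eq:sparse}
\|\mathrm{sparse}_s(x)-y\|_2\le2\|x-y\|_2.
\end{equation}
Since $\theta'+\widehat w=\ts+\Delta$, the output of the stage is within $\rho/2$ of $\ts$.

\paragraph{All stages.} Let $k_\star$ be the first index with $2^{-k_\star}R<\rho_\star$. By induction, $\|\theta^{(k)}-\ts\|_2\le2^{-k}R$ for $k\le k_\star$. Any stage moves the iterate by at most $\sqrt3\rho+6\rho\le8\rho$, by~\eqref{eq:sparse} with $y=\theta'$. The later stages therefore move it by at most $16\rho_\star$ in total. Thus $\|\theta^{(K)}-\ts\|_2\le\max(2^{-K}R,17\rho_\star)$ for all $K$.\qed

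\subsection{Proof of Theorem~\ref{thm:lower}}\label{proof:lower}

Assume $\sigma=1$ and put $\kappa'=24\kappa$. Let $Z$ be a bounded random vector with $\E(Z^j)^2\le1$, such that $b=\E Z/2$ is $s$-sparse and $\|b\|_2\le\kappa$. Define $P$ as the equal mixture of the two laws
\[
(X,Y)=\sqrt{2\pi}\,\kappa'\,(G,\lambda g)\qquad\text{and}\qquad(X,Y)=(Z,y_0),
\]
where $(G,g)$ is standard Gaussian in $\R^{d+1}$. The constant $y_0$ exceeds $\lambda\|Z\|_2$ for all the choices of $Z$ below. Assumption~\ref{asm:loss} holds because $\kappa\le1/100$.

Up to an additive constant, $\cL$ is bounded below by
\[
\Psi(\theta)=\kappa'\sqrt{\lambda^2+\|\theta\|_2^2}-\langle b,\theta\rangle,
\]
with equality when $\|\theta\|_2\le\lambda$. The minimizer of $\Psi$ is $\ts=\lambda b/(\kappa'^2-\|b\|_2^2)^{1/2}$, which is $s$-sparse and has norm at most $\lambda$. On the ball of radius $2\lambda$, we have $\nabla^2\Psi\succeq(2\kappa/\lambda)I$. So the excess risk at distance $r$ is at least $\kappa r^2/\lambda$ for $r\le\lambda$, and at least $\kappa r$ beyond, by convexity. This verifies Assumption~\ref{asm:growth}.

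Since $\nabla^2\Psi\preceq(\kappa'/\lambda)I$ everywhere, two vectors $b,b'$ give optima at distance at least $\lambda\|b-b'\|_2/\kappa'$. It thus suffices to find, for each of the three terms $m'$ in $m$, hypotheses whose vectors $b$ are $c\sqrt{sm'/n}$ apart and for which every test errs with probability more than $\delta$. In each case below, $\|b\|_2\le\sqrt s\,\be\le\kappa$.

\emph{Corruption and confidence.} Fix a set $S$ of size $s$. Let $Z=\pm\gamma^{-1/2}\one_S$ with probability $\gamma$ and $Z=0$ otherwise, the sign being the hypothesis. The two vectors $b$ are $\sqrt{s\gamma}$ apart.

Take $\gamma=\eta$ if $\eta>0$. With probability at least $1/2$, at most $\eta n$ nonzero values of $Z$ occur, and the adversary replaces them by zero. On this event the data have the same law under both hypotheses, so the error probability is at least $1/4$. Next take $\gamma=\log(1/(4\delta))/n$. With probability $(1-\gamma/2)^n\ge4\delta$, no nonzero value occurs, so the error probability is at least $2\delta$.

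\emph{Dimension.} If $d<10^4s$, this term is dominated by the confidence term, up to a constant. Otherwise, by~\cite[Lemma 4.10]{massart}, there is a family $\mathcal F$ of $s$-subsets of the coordinates with pairwise symmetric differences of size at least $s/2$ and $\log|\mathcal F|\ge\frac s5\log(d/s)$. For $S\in\mathcal F$, let $Z$ have independent $\pm1$ coordinates and mean $t\one_S$, where $t^2=\log(d/s)/(50n)$. The vectors $b$ are at least $t\sqrt{s/8}$ apart. The Kullback--Leibler divergence of the sample from the one with $t=0$ is at most $nst^2\le\frac1{10}\log|\mathcal F|$. By Fano's inequality, the error probability is at least $1/2$.\qed

\end{document}
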